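\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cip}{\text{ip}^\times}

\begin{document}

\title{On the number of thresholds of\\ multithreshold linear classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every Boolean function of $n$ variables can be computed by one linear projection followed by at most $2^n-1$ thresholds. Duch asked how many are actually required. We show that the answer is $2^{n-1}+O(n2^{n/2})$. Every function can be computed with at most $2^{n-1}+\frac34 2^{n/2}$ thresholds, and for almost every function the minimum is $2^{n-1}-(\sqrt{(\ln 2)/2}+o(1))\,n2^{n/2}$. The upper bound is obtained through averaging and the Cauchy--Schwarz inequality. It holds for any number of classes of any sizes, with a leading constant determined by R\'enyi's quadratic entropy of the labels.
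\end{abstract}

\section{Introduction}

A basic property of a family of classifiers is the size a model needs in order to represent an arbitrary labelling of its inputs. For a multithreshold linear classifier, which projects the data on a line and labels the intervals of that line, the natural size is the number of thresholds. Such models were studied by Haring~\cite{haring} as switching elements, and later in connection with capacity and generalization~\cite{olafsson,anthony}, circuits~\cite{bohossian} and information theoretic learning~\cite{melc,czarnecki}.

Let $T(f)$ be the smallest number of thresholds with which a function $f$ on $\{0,1\}^n$ can be computed, and let
$$
T_n=\max\{T(f) : f\colon\{0,1\}^n\to\{-1,+1\}\}.
$$
Duch~\cite{duch06,duch18} proposed $T(f)+1$, the \emph{separability index}, as a measure of the difficulty of a learning problem. He lists its largest value over $n$-bit problems as an open problem~\cite[Section~5]{duch18}. Computations for $n\le4$ led him to suspect that $T_n=n$. For large $n$ this is ruled out by counting the realizable dichotomies, as in~\cite{olafsson}, which in a routine way gives $T_n\ge(\frac12-o(1))2^n$. In the other direction, the weights $1,2,\dots,2^{n-1}$ give the classical bound $T_n\le 2^n-1$. We know of no published upper bound with a smaller leading constant.

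In this paper we close this gap of a factor of two. We prove that
$$
T_n\le 2^{n-1}+\tfrac34\,2^{n/2},
$$
and that all but a vanishing fraction of Boolean functions satisfy
$$
T(f)=2^{n-1}-\Big(\sqrt{\tfrac{\ln2}{2}}+o(1)\Big)\,n\,2^{n/2}.
$$
The upper bound has a parallel in the work of Czarnecki~\cite{czarnecki}. He controlled the 0/1 error of a multithreshold classifier by a quadratic quantity, the cross information potential of the smoothed classes, using the inequality $\int_0^1 g\le(\int_0^1g^2)^{1/2}$. The same quantity and the same inequality appear in our bound on the size of the classifier. We construct a random projection whose expected number of thresholds is, up to a small remainder, a combination of cross information potentials. The result on typical functions needs a separate argument, which counts the essentially different projections of the cube. We end with examples that can be checked by hand.

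\section{Multithreshold classifiers on the cube}

Throughout, $n\ge2$, $Q=\{0,1\}^n$, $N=2^n$, and $d(x,y)$ is the Hamming distance. A \emph{labelling} is a function $f$ from $Q$ to a finite set of classes. A classifier with $k$ thresholds consists of a vector $v\in\R^n$, a division of $\R$ into $k+1$ intervals and a class for each interval. It assigns to $x$ the class of the interval containing $v^Tx$. We use the following notions.
\begin{itemize}
\item A vector $v$ is \emph{generic} if the numbers $v^Tx$, $x\in Q$, are distinct. It then orders $Q$, and its \emph{path} $P_v$ is the set of the $N-1$ pairs (edges) that are consecutive in this order.
\item $T(v;f)$ is the number of edges of $P_v$ whose ends have different labels.
\item If $p_c$ is the fraction of $Q$ lying in class $c$, then R\'enyi's quadratic entropy of the labels is $\text{H}_2=-\ln\sum_cp_c^2$, and
$$
\gamma=1-\sum_cp_c^2=1-e^{-\text{H}_2}
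$$
is the probability that two independent uniform points have different labels. For two classes $\gamma\le\frac12$.
\item The \emph{cross information potential}~\cite{principe,czarnecki} of two functions on $Q$ is
$$
\cip(g,h)=\tfrac1N\sum_{x\in Q}g(x)h(x).
$$
\end{itemize}
In any classifier we can move the thresholds off the projected points and then perturb $v$ without changing a decision. Hence
$$
T(f)=\min\{T(v;f): v\text{ generic}\}.
$$

Recall~\cite{cover} that $m\ge2$ hyperplanes through the origin divide $\R^n$ into at most $2\sum_{i<n}\binom{m-1}{i}\le m^n$ regions. The order given by $v$ depends only on the signs of $v^Tz$ for $z\in\{-1,0,1\}^n$, so there are at most $3^{n^2}$ such orders. This yields the counting bound mentioned above, for which we claim no novelty.

\begin{observation}\label{obs:count}
For any prescribed class sizes there is a labelling with $T(f)>\gamma N-6n\sqrt N$.
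\end{observation}
\begin{proof}
Permute the labels uniformly at random. Two distinct points get different labels with probability $\gamma N/(N-1)$, so $\E\,T(v;f)=\gamma N$, as in the runs test~\cite{wald}. Exchanging two labels changes $T(v;f)$ by at most $4$. Thus the martingale obtained by revealing the labels one at a time has increments bounded by $4$, and Azuma's inequality (see~\cite{mcdiarmid}) gives
$$
\Prob\big(T(v;f)\le\gamma N-6n\sqrt N\big)\le e^{-36n^2/32}<3^{-n^2}.
$$
A union bound over the orders finishes the proof.
\end{proof}

\section{Worst case number of thresholds}

We now show that every labelling has a projection which is nearly as good as a random order of the points. For general datasets this is false: $N$ collinear points with alternating labels need all the $N-1$ thresholds allowed by the generic projection argument of~\cite{czarnecki}. The first step is to average over the symmetries of the cube, as is done with distance distributions in coding theory~\cite{delsarte}.

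\begin{definition}[Profile]
The profile of a generic vector $v$ is the polynomial
$$
D_v(t)=\sum_{\{x,y\}\in P_v}t^{d(x,y)}.
$$
\end{definition}

\begin{definition}[Disagreement]
Given a labelling $f$, let $\phi_k$ be the probability that a uniformly chosen pair of points at Hamming distance $k$ has different labels. For polynomials of degree at most $n$ put
$$
\Phi\Big(\sum_ka_kt^k\Big)=\sum_ka_k\phi_k.
$$
\end{definition}

\begin{observation}\label{obs:sym}
If $D$ is a convex combination of profiles, then $T(f)\le\Phi(D)$.
\end{observation}
\begin{proof}
Let $\tilde v$ be obtained from $v$ by a uniformly random permutation of the coordinates and uniformly random changes of sign. Then $P_{\tilde v}$ is the image of $P_v$ under a uniformly random isometry of $Q$. Such an isometry takes a given pair at distance $k$ to a uniform pair at distance $k$. Therefore $T(f)\le\E\,T(\tilde v;f)=\Phi(D_v)$, and $\Phi$ is linear.
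\end{proof}

The simplest choice is $v=(1,2,\dots,2^{n-1})$, with profile $\sum_{j=1}^n2^{n-j}t^j$. It is not good enough, since along every permuted and signed copy of it the parity function changes value $\lfloor 2N/3\rfloor$ times. The next lemma tells us which polynomials to aim for.

\begin{lemma}\label{lem:cip}
For every labelling and every $k$ we have $0\le\phi_k\le2\gamma$. Moreover, if $r,j\ge0$ and $r+j\le n$, then
$$
\Phi\Big(\Big(\frac{1+t}{2}\Big)^r\cdot\frac{1+t^j}{2}\Big)\le\gamma .
$$
\end{lemma}
\begin{proof}
Let $(x,y)$ be a uniform pair at distance $k$ and let $u$ be an independent uniform point. If $f(x)\ne f(y)$, then $f(x)\neq f(u)$ or $f(y)\ne f(u)$. Each of these events has probability $\gamma$, which proves the first claim.

For the second, take disjoint sets of coordinates $I,J$ with $|I|=r$ and $|J|=j$. Consider the group generated by the flips of single coordinates of $I$ and the simultaneous flip of all coordinates of $J$. Its orbits divide $Q$ into cells of equal size. Let $g_c(x)$ be the fraction of the cell of $x$ that lies in class $c$. This is a histogram estimate of the class, with $\E g_c=p_c$ and $\sum_cg_c=1$. Draw $x$ uniformly from $Q$ and $y$ uniformly from the cell of $x$. By the Cauchy--Schwarz inequality $(\E g_c)^2\le\E g_c^2$, so
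$$
\Prob(f(x)\ne f(y))=\sum_{c\ne c'}\cip(g_c,g_{c'})=1-\sum_c\E g_c^2\le1-\sum_cp_c^2=\gamma .
$$
The probability generating function of $d(x,y)$ is the polynomial in the statement. If $I$ and $J$ are also chosen uniformly at random, then $(x,y)$ is uniform given its distance. Averaging over $I$ and $J$ completes the proof.
\end{proof}

To produce such polynomials we project two opposite facets of the cube on arithmetic progressions, and slide one progression along the other.

\begin{lemma}\label{lem:slide}
Let $0\le r\le n-1$ and $v=(1,2,\dots,2^{n-2},w)$, where $w$ is uniform in $\{\pm\frac12,\pm\frac32,\dots,\pm(2^r-\frac12)\}$. Then $v$ is generic and
$$
\E D_v(t)=2^{n-1-r}\,t(1+t)^r\sum_{j=0}^{n-1-r}\Big(\frac t2\Big)^j+B_r(t),
$$
where $B_r$ has non-negative coefficients.
\end{lemma}
\begin{proof}
Put $H=2^r$ and $m=n-1-r$, and identify integers with their binary expansions. The points of $Q$ are $(a,0)$ and $(b,1)$ with $0\le a,b<2^{n-1}$, and they are projected to $a$ and $b+w$ respectively. These are distinct multiples of $\frac12$. So $v$ is generic, and two points whose projections differ by $\frac12$ form an edge of $P_v$. We count these edges and put all the others in $B_r$.

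The projections of $(a,0)$ and $(b,1)$ differ by $\frac12$ exactly when $w=a-b\pm\frac12$. The probability of this is $1/H$ if $|a-b|<H$, it is $1/(2H)$ if $|a-b|=H$, and otherwise it is $0$. Divide the integers below $2^{n-1}$ into the $2^m$ blocks $\{HA+\alpha:0\le\alpha<H\}$, where $0\le A<2^m$.

The pairs with $a$ and $b$ in one given block contribute
$$
\frac1H\sum_{\alpha,\beta}t^{1+d(\alpha,\beta)}=t(1+t)^r .
$$
Next consider numbers $HA+\alpha$ and $H(A+1)+\beta$ from neighbouring blocks. Either of them may play the role of $a$. The two probabilities add up to $2/H$ if $\beta<\alpha$, to $1/H$ if $\beta=\alpha$, and to $0$ if $\beta>\alpha$. Since $d(\alpha,\beta)$ is symmetric, these two blocks contribute
$$
\frac1H\sum_{\alpha,\beta}t^{1+d(\alpha,\beta)+d(A,A+1)}=t(1+t)^r\,t^{d(A,A+1)} .
$$
Blocks which are further apart contribute nothing. Finally, for $1\le j\le m$ exactly $2^{m-j}$ pairs of neighbouring blocks have $d(A,A+1)=j$. The total is $t(1+t)^r\sum_{j=0}^m2^{m-j}t^j$.
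\end{proof}

Every edge counted here joins the two facets. This is the source of the factor $t$, which prevents a direct use of Lemma~\ref{lem:cip}. We remove it by mixing the window widths $2^r$ so that the sum telescopes.

\begin{theorem}\label{th:worst}
Every labelling $f$ of $\{0,1\}^n$, with any number of classes, satisfies
$$
T(f)\le\big(1-e^{-\text{\rm H}_2}\big)\big(2^n+\tfrac32\,2^{n/2}\big).
$$
In particular $T_n\le2^{n-1}+\frac34\,2^{n/2}$.
\end{theorem}
\begin{proof}
Let $R=\lceil n/2\rceil$ and $W=2^R$. Choose $r\in\{0,\dots,R-1\}$ with probability $2^r/(W-1)$, then choose $v$ as in Lemma~\ref{lem:slide}, and let $D=\E D_v$. Put
$$
G(t)=\frac12\sum_{j=0}^{n-R}\Big(\frac t2\Big)^j,\qquad\text{so that}\qquad G(1)=1-\frac{W}{2N}.
$$
In Lemma~\ref{lem:slide} move the terms with $j>n-R$ to the remainder. Since $\sum_{r<R}t(1+t)^r=(1+t)^R-1$, we obtain
\begin{equation}\label{eq:mix}
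D(t)=\frac{N}{W-1}\big((1+t)^R-1\big)G(t)+B(t),
\end{equation}
where $B$ has non-negative coefficients. Every path has $N-1$ edges, so setting $t=1$ gives $B(1)=W/2-1$. By Lemma~\ref{lem:cip}, $\Phi(B)\le(W-2)\gamma$.

The polynomial $G$ is a non-negative combination of the polynomials $(1+t^j)/2$ with $0\le j\le n-R$, of total weight $G(1)$:
$$
G(t)=\frac{W}{2N}\cdot\frac{1+t^0}{2}+\sum_{j=1}^{n-R}2^{-j}\cdot\frac{1+t^j}{2}.
$$
Hence Lemma~\ref{lem:cip} gives $\Phi((1+t)^RG)\le W\,G(1)\,\gamma$. As $\Phi(G)\ge0$, Observation~\ref{obs:sym} and (\ref{eq:mix}) yield
$$
T(f)\le\gamma\Big(\frac{W}{W-1}\Big(N-\frac W2\Big)+W-2\Big)
=\gamma\Big(N+\frac{N-W/2}{W-1}+\frac W2-2\Big).
$$
For even $n$ we have $N=W^2$, and the last bracket is at most $N+\frac32W-1$. For odd $n$ we have $N=W^2/2$, and it equals $N+W-2$. In both cases it is less than $N+\frac32\sqrt N$.
\end{proof}

Together with Observation~\ref{obs:count}, this shows that the hardest labelling with given class sizes needs $(1-e^{-\text{H}_2})2^n+O(n2^{n/2})$ thresholds, with an absolute implied constant. In particular $T_n=2^{n-1}+O(n2^{n/2})$. The weights used are simple: after doubling, they are signed powers of two together with one odd integer.

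\section{Typical number of thresholds}

In this section $f\colon Q\to\{-1,+1\}$ is uniformly random, and we find the second term of $T(f)$. Put
$$
S_v=\sum_{\{x,y\}\in P_v}f(x)f(y),\qquad S^*=\max_vS_v,\qquad\text{so that}\qquad T(f)=\frac{N-1-S^*}{2}.
$$
We will see that $S^*$ behaves like the maximum of $2^{n^2}$ independent copies of $S_v$, as in the random energy model~\cite{derrida}.

Two standard inequalities are needed (see~\cite{mcdiarmid}). On the edges of a forest $F$ the products $f(x)f(y)$ are independent uniform signs. If $|F|\le k$, Hoeffding's inequality gives, for $a>0$ and either sign,
\begin{equation}\label{eq:hoeffding}
\Prob\Big(\pm\sum_{\{x,y\}\in F}f(x)f(y)\ge a\Big)\le e^{-a^2/(2k)}.
\end{equation}
Changing one value of $f$ changes $S^*$ by at most $4$, so by the bounded differences inequality
\begin{equation}\label{eq:mcd}
\Prob(|S^*-\E S^*|\ge a)\le2e^{-a^2/(8N)}.
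\end{equation}

We first show, by the sampling method used for $\varepsilon$-nets~\cite{haussler}, that there are at most $2^{(1+o(1))n^2}$ essentially different paths.

\begin{proposition}[Covering]\label{prop:cover}
There is a set $V$ of at most $(2n^3N)^n$ generic vectors such that for every generic $v$ some $v'\in V$ satisfies $|P_v\setminus P_{v'}|=|P_{v'}\setminus P_v|\le2N/n$.
\end{proposition}
\begin{proof}
Draw $m=2n^3N$ independent uniform pairs of distinct points. If two orders disagree on more than $N/n$ pairs, they agree on the whole sample with probability at most $(1-\frac{2}{nN})^m\le e^{-4n^2}$. There are at most $9^{n^2}$ pairs of orders given by generic vectors. Hence for some sample any two such orders which agree on it disagree on at most $N/n$ pairs.

The hyperplanes orthogonal to the differences of the sampled pairs divide $\R^n$ into at most $m^n$ regions. Let $V$ contain one generic vector from each. If $v$ and $v'$ lie in the same region, one order is turned into the other by at most $N/n$ exchanges of consecutive points. Each exchange replaces at most two edges.
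\end{proof}

The converse is harder, because we must show that the edges of a path are not concentrated in a subspace of small dimension. For vectors $z_1,\dots,z_\ell\in\R^n$ call
$$
K=\Big\{c\in\R^\ell:\sum_ic_iz_i=0\Big\}
$$
their \emph{relation space}. Let
$$
q_b=\int_0^1\cos^{2b}(\pi\theta)\,d\theta=\binom{2b}{b}4^{-b},
$$
so that $q_2=\frac38$ and $q_b\to0$. The next lemma combines a Fourier estimate in the manner of Hal\'asz~\cite{halasz} with the row exposure argument of Koml\'os (see~\cite{kks}).

\begin{lemma}\label{lem:rank}
Let $1\le j\le\ell\le n$ and $b\ge1$ be integers. Let $z_i=x_i-y_i$ for $i\le\ell$, where all $x_i,y_i$ are independent and uniform in $Q$. The probability that $\dim K=j$ and every non-zero vector of $K$ has at least $bj$ non-zero entries is at most
$$
\binom{n}{\ell-j}\,q_b^{\,j(n-\ell+j)} .
$$
\end{lemma}
\begin{proof}
The $n\times\ell$ matrix with columns $z_i$ has independent entries, equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. On the event in question, $K$ is the orthogonal complement of some $\ell-j$ rows, and the other $n-\ell+j$ rows are orthogonal to $K$. Take a union bound over the positions of the first set of rows and condition on their values. It remains to show that a random row $\xi$ is orthogonal to a fixed rational subspace $K$ of the stated kind with probability at most $q_b^j$.

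Let the rows of an integer $j\times\ell$ matrix $C$ form a basis of $K$, and let $C_1,\dots,C_\ell$ be its columns. If fewer than $bj$ columns are deleted, the rest still span $\R^j$, since otherwise a non-zero vector of $K$ would be supported on the deleted positions. We can therefore choose, one after another, disjoint sets $I_1,\dots,I_b$ each of which indexes a basis of $\R^j$. By Fourier inversion and H\"older's inequality,
\begin{align*}
\Prob(C\xi=0)&=\int_{[0,1]^j}\prod_{i=1}^{\ell}\cos^2(\pi\theta^TC_i)\,d\theta\\
&\le\prod_{h=1}^b\Big(\int_{[0,1]^j}\prod_{i\in I_h}\cos^{2b}(\pi\theta^TC_i)\,d\theta\Big)^{1/b}.
\end{align*}
A non-singular integer matrix preserves the uniform measure on the torus $(\R/\mathbb{Z})^j$, so each integral in the last line equals $q_b^j$.
\end{proof}

Zuev~\cite{zuev} proved that there are $2^{(1+o(1))n^2}$ Boolean functions with a single threshold, and so at least $2^{(1-o(1))n^2}$ different paths. We need that many paths which are almost disjoint.

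\begin{proposition}[Packing]\label{prop:pack}
There is a set of at least $2^{(1-o(1))n^2}$ generic vectors in which any two distinct members satisfy $|P_v\cap P_{v'}|<3N/n$.
\end{proposition}
\begin{proof}
Fix $\varepsilon\in(0,1)$ and an integer $b$ with $q_b^{\varepsilon}\le\frac14$. Let $n$ be large and put
$$
s=\lfloor(1-\varepsilon)n\rfloor,\qquad j=\lceil\sqrt n\,\rceil,\qquad L=bj,\qquad\eta=n^2/N .
$$
In this proof a \emph{pair} is an ordered pair $(x,y)$ of distinct points. The rank and the relation space of a sequence of pairs are those of the differences $x-y$. A pair is \emph{$v$-short} if $|v^T(x-y)|\le\eta$. We use two facts.
\begin{itemize}
\item[(a)] For generic $v\in[0,1]^n$, at most $N/n$ edges of $P_v$ are not $v$-short. Indeed, the projected lengths of the edges add up to at most $n$.
\item[(b)] For uniform $v\in[0,1]^n$, all members of a fixed sequence of rank at least $\rho$ are $v$-short with probability at most $(2\eta)^\rho$. Indeed, choose $\rho$ of the differences and $\rho$ coordinates which form a non-singular matrix, and condition on the other coordinates of $v$. The determinant is a non-zero integer, so the chosen coordinates must fall in a set of volume at most $(2\eta)^\rho$.
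\end{itemize}

\emph{Step 1: most vectors have few dependent short pairs.} Call a sequence of $\ell\le s$ pairs \emph{bad} if its relation space $K$ is of one of two types:
\begin{itemize}
\item[(I)] $2\le\ell\le L$, and $K$ is spanned by one vector with no zero entries;
\item[(II)] $\dim K=j$, and every non-zero vector of $K$ has at least $L$ non-zero entries.
\end{itemize}
Let $Y_\ell(v)$ be the number of bad sequences of $\ell$ pairs which are all $v$-short, and let $Z(v)=\sum_{\ell\le s}\eta^\ell Y_\ell(v)$. Take $v$ uniform in $[0,1]^n$. Apply (b), and Lemma~\ref{lem:rank} with $1$ and $2$ in place of $j$ and $b$. The sequences of type (I) and length $\ell$ contribute to $\E Z$ at most
$$
\eta^\ell N^{2\ell}\binom{n}{\ell-1}\Big(\frac38\Big)^{n-\ell+1}(2\eta)^{\ell-1}\le\Big(\frac34\Big)^n(6n^5)^L .
$$
For type (II) we have $q_b^{j(n-\ell+j)}\le q_b^{\varepsilon jn}\le N^{-2j}$, so the contribution of length $\ell$ is at most
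$$
\eta^\ell N^{2\ell}\,2^nN^{-2j}\,(2\eta)^{\ell-j}\le N^{-j}(4n^4)^n .
$$
Since $L=O(\sqrt n)$ and $N^j\ge2^{n^{3/2}}$, both bounds are $o(1/n)$, and $\E Z\to0$. Call $v\in[0,1]^n$ \emph{good} if it is generic and $Z(v)\le\frac12$. For large $n$ the good vectors have measure at least $\frac12$.

\emph{Step 2: a large overlap has large rank.} Fix a good $v$ and orient the edges of $P_v$ along the path. Suppose that a generic $v'\in[0,1]^n$ has $|P_v\cap P_{v'}|\ge3N/n$. By (a), the set $F$ of common edges which are both $v$-short and $v'$-short has at least $N/n$ elements. Draw $s$ elements of $F$ independently and uniformly. The expected number of bad subsequences is at most
$$
\sum_{\ell\le s}\binom s\ell\frac{Y_\ell(v)}{|F|^\ell}\le Z(v)\le\frac12 .
$$
Consider an outcome with no bad subsequence. It has no non-trivial relation with at most $L$ non-zero coefficients. Indeed, all differences are non-zero, so such a relation with minimal support would give a subsequence of type (I). Next, the dimension of the relation space of an initial segment grows by at most one with each new term. It never equals $j$, because that segment would be of type (II). Hence the outcome has rank greater than $s-j$.

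It follows that at least $\frac12(N/n)^s$ sequences of $s$ edges of $P_v$ have rank greater than $s-j$ and consist of $v'$-short pairs.

\emph{Step 3: large overlaps are rare.} Keep $v$ fixed and let $v'$ be uniform in $[0,1]^n$. By (b), the expected number of sequences just described is at most $N^s(2\eta)^{s-j}$. Markov's inequality gives
$$
\Prob\big(|P_v\cap P_{v'}|\ge3N/n\big)\le2n^s(2\eta)^{s-j}=2^{-(1-\varepsilon+o(1))n^2},
$$
uniformly over good $v$. Take a maximal set of good vectors whose paths pairwise share fewer than $3N/n$ edges. The path of every good vector shares at least $3N/n$ edges with the path of some member. As the good vectors have measure at least $\frac12$, the set has at least $2^{(1-\varepsilon-o(1))n^2}$ members. Since $\varepsilon$ was arbitrary, the claim follows.
\end{proof}

The union of two paths contains cycles, so $S_v$ and $S_{v'}$ are dependent even when the paths share no edge. At the scale we need, this dependence is negligible.

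\begin{lemma}\label{lem:two}
If $|P_v\cap P_{v'}|\le3N/n$ and $0<\tau\le2n\sqrt N$, then
$$
\Prob(S_v\ge\tau,\ S_{v'}\ge\tau)\le\exp\big(-\tau^2/N+O(n)\big)
$$
with an absolute implied constant.
\end{lemma}
\begin{proof}
We may assume that $n$ is large. Let $A$ be the sum of the adjacency matrices of the two paths, so that $S_v+S_{v'}=\frac12f^TAf$. Its eigenvalues $\mu_i$ satisfy $|\mu_i|\le4$, $\sum_i\mu_i=0$ and
$$
\sum_i\mu_i^2=4(N-1)+4|P_v\cap P_{v'}|\le4N+12N/n .
$$
Let $g$ be a standard Gaussian vector in $\R^N$. The expectation of any monomial in the values of $f$ is at most that of the same monomial in $g$. Since $A$ has non-negative entries, every moment of $f^TAf$ is at most the corresponding moment of $g^TAg$. Put $\lambda=\tau/N\le\frac18$. Expanding the exponential in a series, which converges absolutely in expectation, we get
\begin{align*}
\E e^{\lambda(S_v+S_{v'})}&\le\E e^{\lambda g^TAg/2}=\prod_i(1-\lambda\mu_i)^{-1/2}\\
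&=\exp\Big(\frac{\lambda^2}{4}\sum_i\mu_i^2+O(N\lambda^3)\Big)\le\exp\big(\tau^2/N+O(n)\big).
\end{align*}
By Markov's inequality, $\Prob(S_v+S_{v'}\ge2\tau)$ is at most $e^{-2\tau^2/N}$ times this quantity.
\end{proof}

We now combine these results. The second moment method gives only an exponentially small probability of success, which we amplify by concentration, following Frieze~\cite{frieze}.

\begin{theorem}\label{th:typical}
For a uniformly random Boolean function $f$ of $n$ variables,
$$
\frac{2^{n-1}-T(f)}{n\,2^{n/2}}\longrightarrow\sqrt{\frac{\ln2}{2}}=0.5887\ldots
$$
in probability as $n\to\infty$.
\end{theorem}
\begin{proof}
We have to show that $S^*/(n\sqrt N)\to\sqrt{2\ln2}$ in probability.

For the upper bound take $V$ from Proposition~\ref{prop:cover}. By (\ref{eq:hoeffding}), with probability at least $1-e^{-n}$,
$$
\max_{v'\in V}S_{v'}\le\sqrt{2N(\ln|V|+n)}\le(\sqrt{2\ln2}+o(1))\,n\sqrt N .
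$$
For each of the at most $3^{n^2}$ paths $P_v$ fix a vector $v'\in V$ as in that proposition. Then $S_v-S_{v'}$ is the difference of two sums, each over a forest with at most $2N/n$ edges. By (\ref{eq:hoeffding}), each sum exceeds $\sqrt{8nN}$ in absolute value with probability at most $2e^{-2n^2}$. So with probability tending to one, $S_v-S_{v'}\le2\sqrt{8nN}=o(n\sqrt N)$ for all paths at once.

For the lower bound fix $\varepsilon\in(0,1)$. For large $n$ take $M=\lceil2^{(1-\varepsilon)n^2}\rceil$ vectors from Proposition~\ref{prop:pack}. Put $\tau=\sqrt{2N\ln M}\le2n\sqrt N$, and let $U$ be the number of these vectors with $S_v\ge\tau$. Each $S_v$ is a sum of $N-1$ independent signs. Apply Stirling's formula to its smallest possible value not below $\tau$, and apply (\ref{eq:hoeffding}) in the other direction. For an absolute constant $c>0$ this gives
$$
\frac{c}{M\sqrt N}\le\Prob(S_v\ge\tau)\le\frac1M .
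$$
Thus $c/\sqrt N\le\E U\le1$. By Lemma~\ref{lem:two},
$$
\E U^2\le1+M^2e^{-\tau^2/N+O(n)}=e^{O(n)},
$$
and therefore
$$
\Prob(S^*\ge\tau)\ge\Prob(U>0)\ge\frac{(\E U)^2}{\E U^2}\ge e^{-O(n)} .
$$
In view of (\ref{eq:mcd}), this forces $\E S^*\ge\tau-O(\sqrt{nN})$. Using (\ref{eq:mcd}) again with $a=\sqrt{nN}$, we find that with probability tending to one
$$
S^*\ge\tau-O(\sqrt{nN})=\big(\sqrt{2(1-\varepsilon)\ln2}-o(1)\big)\,n\sqrt N .
$$
As $\varepsilon$ was arbitrary, the proof is complete.
\end{proof}

\section{Examples}

For $n=3$ the construction of Lemma~\ref{lem:slide} can be followed directly. The vectors $(1,2,\pm\frac12)$ have profile $4t+2t^2+t^3$, and the vectors $(1,2,\pm\frac32)$ have profile $2t+4t^2+t^3$. Their average is
$$
3t+3t^2+t^3=t(1+t)(2+t)+t,
$$
which is the formula of the lemma for $r=1$, with $B_1(t)=t$.

This average is also equal to $(1+t)^3-1$. Similarly, the vectors $(1,2)$ and $(1,2,4,\frac92)$ have profiles $(1+t)^2-1$ and $(1+t)^4-1$. Since $\Phi((1+t)^n-1)=\gamma N$, Observation~\ref{obs:sym} gives $T(f)\le\gamma N$ for $n\le4$, with no remainder.

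Table~\ref{tab:bounds} evaluates the explicit bounds for larger $n$. At $n=30$ the two sides already differ by only about one per cent.

\begin{table}[htb]
\centering
\begin{tabular}{rrrr}
\toprule
$n$ & lower (Observation~\ref{obs:count}) & upper (Theorem~\ref{th:worst}) & $2^n-1$\\
\midrule
10 & -- & 536 & 1\,023\\
20 & 401\,408 & 525\,056 & 1\,048\,575\\
30 & 530\,972\,672 & 536\,895\,488 & 1\,073\,741\,823\\
\bottomrule
\end{tabular}
\caption{Bounds on $T_n$ compared with the classical upper bound.}
\label{tab:bounds}
\end{table}

\section{Conclusions}

We have determined the number of thresholds sufficient for all $n$-bit problems up to an exponentially small relative error:
$$
2^{n-1}-\Big(\sqrt{\tfrac{\ln2}{2}}+o(1)\Big)n2^{n/2}\;\le\;T_n\;\le\;2^{n-1}+\tfrac34\,2^{n/2}.
$$
The left-hand side is the true value for almost all functions, so no Boolean function is asymptotically harder for this model than a random one. For arbitrary class proportions the constant $\frac12$ is replaced by $1-e^{-\text{H}_2}$.

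The exact value of $T_n$, and its second term, remain undetermined. In particular we do not know whether $T_n\le2^{n-1}$ for every $n$. This would follow if $(1+t)^n-1$ were always a convex combination of profiles, as it is for $n\le4$.

\end{document}
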